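# ONE ROTARY STAGE SAVES ONLY $o(m)$ DELTA STEPS: ROBUST ONE-LAYER TRACKING OF $S_m$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rotary-state Gated DeltaNet (Rose-GDN) adds input-dependent rotations to the delta rule so that each token needs fewer delta steps. We determine, to first order, how many steps this can save on the symmetric group $S_m$, for which $m-1$ steps suffice without rotations. We study one non-expansive layer whose parameters depend on the current token, which accepts every permutation as a token, and whose memory is bounded and decodable with a margin. Such a layer needs $(1-o(1))m$ steps per token, at any width and with any number of heads. The bound persists with orthogonal blocks of any fixed size and with fixed couplings around the rotation. A second rotary stage changes the answer: two coupled stages track $S_m$ at width $2m^2$ with no delta step. With several planar stages, removing a fixed fraction of the steps requires stage count times width of order $m\log m$, up to a factor $O((\log\log m)^2)$.

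## 1 INTRODUCTION

Composing a stream of permutations is a standard test of *state tracking* in sequence models (Merrill et al., 2024). One linear recurrent layer can solve this task for $S_m$ by applying $m-1$ generalized Householder factors, or *delta steps*, to its memory at each token (Grazzi et al., 2025; Siems et al., 2025). The cost of a token grows with the number of steps.

Rose-GDN (Anonymous, 2027) is designed to avoid this cost. It multiplies the transition of Gated DeltaNet (Yang et al., 2025) by input-dependent rotations in fixed planes. One such rotation can move every coordinate, and one Rose-GDN layer tracks every finite abelian group. Its authors suggest larger orthogonal blocks and learnable couplings as ways to go further.

Existing lower bounds do not limit this approach. They concern block-structured transitions without delta steps (Shakerinava et al., 2026; Rochau, 2027), or transitions with at most one pair of non-real eigenvalues (Siems et al., 2026). A rotation supplies arbitrarily many such pairs, and a delta step with a free key destroys the block structure. How many delta steps can rotations replace?

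We answer this for one non-expansive layer with token-dependent parameters, bounded memory and a decoding margin, when all permutations are tokens. We make three contributions:

- **A sharp bound for one rotary stage.** The optimal number of delta steps is $(1-o(1))m$. For large $m$, rotations lower it from $m$ by at least $\lfloor\log_2(m+1)\rfloor$ and at most $m/(\log m)^{1/4}$. The lower bound allows any width, any number of heads, any fixed block size and any fixed couplings.
- **A threshold for coupled stages.** Two planar stages can remove every delta step. For $c$ planar stages of width $n$, the budget $cn$ needed to remove a fixed fraction of the steps is $m\log m$, up to a factor $O((\log\log m)^2)$.
- **A rigidity estimate for permutations.** For fixed $\varepsilon>0$, a given contraction nearly agrees with a random permutation matrix on $\varepsilon m$ dimensions only with superexponentially small probability. This drives both lower bounds.

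**Organization.** Section 2 gives the background and Section 3 defines the layers. Section 4 states the results and explains the argument. Section 5 discusses related work. Complete proofs are in the appendices.

**Notation.** Vectors are columns. The norm $\|\cdot\|$ is the Euclidean or operator norm, and a *contraction* has norm at most one. The matrix $P_g$ sends $e_i$ to $e_{g(i)}$. The alternating group is $A_m$, and $e$ denotes the identity of a group. Logarithms are natural unless marked, and $\lambda=\log\log m$.

## 2 BACKGROUND

### 2.1 LINEAR RECURRENT NEURAL NETWORKS

A head of *width* $n$ keeps a memory $Z_t\in\mathbb R^{n\times d_v}$, starts from a fixed $Z_0$, and computes

$$Z_t=T(x_t)Z_{t-1}+B(x_t). \tag{1}$$

A layer consists of finitely many heads, and its width is the largest width among them. With $K$ delta steps, the transposed Rose-GDN transition is

$$T(x)=\alpha(x)\,R(x)\prod_{j=1}^{K}\bigl(I-\beta_j(x)k_j(x)k_j(x)^\top\bigr). \tag{2}$$

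Here $\alpha\in[0,1]$, $\beta_j\in[0,2]$, the keys $k_j$ are unit vectors, and $R(x)$ is block diagonal with $2\times2$ rotation blocks. Rose-GDN has $K=1$, and Gated DeltaProduct has $R=I$.

### 2.2 STATE TRACKING

The tokens are all elements of a finite group $G$, and the target after $t$ tokens is $x_t\cdots x_1$. The *joint memory* is the concatenation of all columns of all heads.

**Definition 1 (Robust tracking).** *A layer robustly tracks $G$ if its reachable joint memories form a bounded set and there is $\delta>0$ with the following property. Any two words with the same last token and different products lead to joint memories at distance at least $\delta$.*

The separation is necessary for any decoder that reads the memory and the current token and tolerates a fixed small perturbation. Every correct tracker with finitely many reachable memories satisfies the definition, including the one-layer trackers of Anonymous (2027). Some such condition is needed, because a single exact real number can store the whole input.

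A layer that tracks $S_m$ also tracks $A_m$. We prove lower bounds for $A_m$ and give constructions for $S_m$.

## 3 ROTARY STAGES AND COUPLINGS

The following class contains (2) and allows both larger blocks and couplings.

**Definition 2 (Type of a layer).** *A layer has type $(b,c,K)$ if, in each head and for each token $x$, the transition $T(x)$ is a contraction and*

$$T(x)=O(x)+E(x),\qquad \operatorname{rank}E(x)\le K,\qquad O(x)=Q_cR_c(x)\cdots Q_1R_1(x)Q_0. \tag{3}$$

*Each stage $R_i(x)$ is a block-diagonal contraction whose blocks have fixed positions and size at most $b$. The couplings $Q_i$ are orthogonal matrices that do not depend on $x$. The writes $B(x)$ are arbitrary.*

Inserting $K$ delta steps anywhere in the product $O(x)$ gives a transition of this form. In particular, (2) has type $(2,1,K)$. A stage may include channel-wise decay. We call it *planar* if all its blocks are $2\times2$ rotations.

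## 4 STATE-TRACKING CAPABILITIES

Table 1 summarizes the results.

Table 1: Delta steps per token for robust one-layer tracking of $S_m$, for large $m$. The first upper bound is from Grazzi et al. (2025) and Siems et al. (2025).

| Rotary part | Width | Necessary | Sufficient |
|---|---|---|---|
| None | Unrestricted | $m-m/(\log m)^{1/4}$ | $m-1$ |
| One stage, fixed $b\ge2$, any couplings | Unrestricted | $m-m/(\log m)^{1/4}$ | $m-\lfloor\log_2(m+1)\rfloor$ |
| Two planar stages | $2m^2$ | $0$ | $0$ |
| $2\lceil\log_2m\rceil-1$ planar stages | Below $4m$ | $0$ | $0$ |

### 4.1 ONE ROTARY STAGE

**Theorem 1 (One stage).**

1. *For each $b$ there is $m_0(b)$ such that, for $m\ge m_0(b)$, every layer of type $(b,1,K)$ that robustly tracks $A_m$ satisfies*
$$K\ge m-\frac{m}{(\log m)^{1/4}}.$$
*The width and the number of heads are arbitrary.*
2. *For every $m\ge2$, one head of width $2m$ with transition (2) and $K=m-\lfloor\log_2(m+1)\rfloor$ robustly tracks $S_m$.*

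Thus rotations save an unbounded number of steps but a vanishing fraction of them. Enlarging the blocks to any fixed size leaves the leading term unchanged. Appendix D gives the proof.

### 4.2 COUPLED ROTARY STAGES

**Theorem 2 (Several stages).**

1. *There is an absolute $m_0$ such that, for $m\ge m_0$, every layer of type $(b,c,K)$ and width $n$ that robustly tracks $A_m$ satisfies*
$$K\ge m-10^4\,bcn\,\frac{(\log\log m)^2}{\log m}.$$
2. *For every $m\ge2$, one head with planar stages and $K=0$ robustly tracks $S_m$. It suffices to take $c=2$ and $n=2m^2$, or $c=2\lceil\log_2m\rceil-1$ and $n<4m$.*

Every finite group embeds in some $S_m$, so two coupled planar stages track every finite group. For planar stages and fixed $\varepsilon>0$, reaching $K\le(1-\varepsilon)m$ requires $cn=\Omega(m\log m/\lambda^2)$, while $cn=O(m\log m)$ already gives $K=0$. Appendix E gives the proof.

### 4.3 RIGIDITY OF RANDOM PERMUTATIONS

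Both lower bounds use the following estimate, proved in Appendix C.

**Proposition 1 (Rigidity).** *Let $m$ be sufficiently large, let $s$ be an integer with $m/\log m\le s\le m$, and put $\eta=s/(16m)$. Fix a contraction $C$ on $\mathbb C^m$ and draw $g\in S_m$ uniformly. The probability that some $s$-dimensional subspace $U$ satisfies*
$$\|P_gu-Cu\|\le\eta\|u\|\quad\text{for all }u\in U$$
*is at most $2^{m+1}\exp\bigl(-s\log m/(256\lambda)\bigr)$.*

Suppose each transition were a permutation matrix of size $m$. It would agree with its rotary part on $m-K$ dimensions. One rotary stage of this width can be approximated by about $\exp(O(m))$ matrices, and Proposition 1 shows that so few cannot serve all permutations unless $m-K=o(m)$.

Two obstacles separate this argument from the theorems. First, the transitions need not represent $A_m$. They may generate a much larger group that only maps onto it. Appendix B shows that, in the relevant dimensions, a permutation action can still be extracted. Second, Theorem 1 allows any number of rotation blocks. Appendix D bounds the dimension that carries the task by $O_b(m)$ and then uses spectral sparsification to discard most blocks.

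## 5 RELATED WORKS

**Householder transitions.** Grazzi et al. (2025) and Siems et al. (2025) give the upper bound $m-1$. Howe (2026) relates the number of steps to reflection length in a faithful representation. The closest published lower bound is due to Siems et al. (2026). Under finite reachability and non-expansiveness, they exclude one-layer tracking of $S_5$ for Complex KDA and for DeltaProduct with at most three steps. Our bounds are asymptotic and do not imply theirs. They allow rotary stages and grow linearly in $m$.

**Rotations and larger blocks.** Zhang (2026) and Fujii & Yamakita (2026) also combine rotary transitions with low-rank updates. Shakerinava et al. (2026) characterize the groups tracked by complex-diagonal layers at finite precision. Shikder et al. (2026) and Rochau (2027) characterize tracking through quotients of the group generated by the transitions. Our Lemma 1 is a version of that reduction. Their criteria depend on the algebra or block sizes of the full transitions, so they do not count delta steps.

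**Proof techniques.** Proposition 1 is a rigidity statement in the spirit of Valiant (1977). Its determinant factorization adapts to permutations the recursions of Neretin (2002) and Bourgade et al. (2008) for random unitary matrices. Lemma 2 follows the method of minimal extensions of Feit & Tits (1978). The commutator estimate in Lemma 3 is modelled on the classical proof of Jordan's theorem. The constructions in Theorem 2 apply the compute–uncompute method of Bennett (1973) and the network of Beneš (1964).

## 6 CONCLUDING REMARKS

For robust one-layer tracking of $S_m$, one rotary stage leaves the number of delta steps unchanged to first order. The two extensions proposed for Rose-GDN behave differently. Blocks of any fixed size obey the same lower bound, while a coupling placed between two rotary stages can remove every step.

**Limitations and future work.** We do not determine the second-order term for one stage or the least width for two stages. The lower bounds do not cover several layers, short convolutions, expansive transitions or alphabets consisting only of generators. Products of coupled transitions need not be block diagonal, so we make no claim that the chunkwise algorithm of Rose-GDN extends to them.

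# APPENDIX

## A ADDITIONAL BACKGROUND

We use basic Clifford theory, the nilpotency of the Frattini subgroup of a finite group, and the following results.

**(A1)** For large $k$, every transitive action of $A_k$ on $t$ points with $1<t\le k^{4/3}$ is the natural action on $k$ points (Dixon & Mortimer, 1996, Theorem 5.2A).

**(A2)** For large $k$, every irreducible complex projective representation of $A_k$ of degree in $(1,k^{4/3}]$ is, up to scalars, the *standard* representation on the sum-zero vectors of $\mathbb C^k$ (Schur, 1911; Rasala, 1977).

**(A3)** A compact Lie group has a finite subgroup meeting every connected component. This is Borel & Serre (1964, Lemme 5.11) applied to the complexification, whose finite subgroups are conjugate into the compact group.

**(A4)** For every $b$ and $\varepsilon>0$, there is a nontrivial word $w$ in the free group on two letters such that $\|w(X,Y)-I\|\le\varepsilon$ for all $X,Y\in U(b)$ (Thom, 2013).

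**(A5)** For every nontrivial word $w$ and all sufficiently large $m$, each element of $A_m$ is a product of two values of $w$ on $A_m$ (Larsen & Shalev, 2009).

**(A6)** Suppose finitely many positive semidefinite $q\times q$ matrices $B_j$ sum to $I$, and let $0<\varepsilon<1$. There are weights $\mu_j\ge0$, of which $O(q/\varepsilon^2)$ are nonzero, with $(1-\varepsilon)I\preceq\sum_j\mu_jB_j\preceq I$ (de Carli Silva et al., 2016, extending Batson et al., 2012). The complex case follows by realification.

**(A7)** There are $2h-1$ fixed perfect matchings on $2^h$ points such that every permutation is obtained by swapping a suitable subset of the pairs of each matching in turn (Beneš, 1964).

**(A8)** Every subset of the unit ball of a real $q$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^q$. This is the usual volume bound.

Throughout Appendices B and C, $m$ exceeds a sufficiently large absolute constant.

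## B FROM TRACKERS TO PERMUTATION ACTIONS

**Lemma 1.** *Suppose a layer with contractive transitions robustly tracks $A_m$. Then some head has a complex subspace $V\subseteq\mathbb C^n$, invariant under all $T(x)$, with these properties:*

- *The operators $M_x=T(x)|_V$ are unitary, and the closed group $\Gamma$ that they generate is irreducible.*
- *There is a continuous homomorphism $\pi:\Gamma\to A_m$ with $\pi(M_x)=x$.*

*Proof.* For an input word $\omega$, let $f_\omega$ be the affine map on joint memories and $L_\omega$ its linear part. Let $z_0$ be the initial joint memory. The closure $\mathcal S$ of these maps is a compact monoid, since the $L_\omega$ are contractions and the $f_\omega(z_0)$ are bounded.

Suppose two words have different products. Appending the token $e$ gives memories at distance at least $\delta$. That update is non-expansive, so the original memories were also at distance at least $\delta$. Sending $f_\omega$ to the product of $\omega$ therefore extends to a continuous homomorphism $\phi:\mathcal S\to A_m$.

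Define
$$W=\bigcap_\omega\ker(I-L_\omega^\top L_\omega),$$
the space of vectors whose norm every word preserves. Each $L_x$ maps $W$ isometrically onto $W$. Since $L_x^\top L_x$ is the identity on $W$, the transpose $L_x^\top$ also preserves $W$, so $L_x$ preserves $W^\perp$. The restrictions to $W$ of the linear parts in $\mathcal S$ form a compact monoid of orthogonal maps, hence a group $\Gamma_0$.

Choose an element of $\mathcal S$ whose linear part $L$ has least Frobenius norm on $W^\perp$. Multiplying by any $L_\omega$ cannot lower this norm, so $LW^\perp\subseteq W\cap W^\perp=0$. Composing with an element that inverts $L|_W$ gives $f_0\in\mathcal S$ whose linear part is the orthogonal projection $\Pi$ onto $W$.

Consider any $f\in\mathcal S$ of the form $f(z)=\Pi z+a$. Then $f^j(z)=\Pi z+a+(j-1)\Pi a$, and boundedness forces $\Pi a=0$. Thus $f^2=f$ and $\phi(f)=e$. If the linear part of $f'\in\mathcal S$ is the identity on $W$, this applies to both $f_0$ and $f'f_0$, so $\phi(f')=e$. Hence $\phi$ descends to a continuous homomorphism $\Gamma_0\to A_m$.

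The space $W$ is a direct sum over heads and memory columns. Decompose each complexified summand into irreducible representations of $\Gamma_0$, and let $N_1,\dots,N_r$ be all the kernels. Each $N_i$ maps to the trivial group or onto $A_m$. If all mapped onto $A_m$, so would their iterated commutator, which lies in $\bigcap_iN_i=1$. So some $N_i$ maps trivially, and we take $V$ to be that representation. ∎

Call a finite group $F$ with a surjection $\pi:F\to A_k$ a *minimal cover* if no proper subgroup of $F$ maps onto $A_k$.

**Lemma 2.** *Let $k$ be large and let $F$ be a minimal cover of $A_k$. Then $\Phi=\ker\pi$ is nilpotent. Every nontrivial irreducible complex representation of $F$ of dimension at most $k^{4/3}$ is one of the following:*

- *the standard representation composed with $\pi$;*
- *a direct sum of $k$ subspaces that $F$ permutes according to $\pi$.*

*In particular, its dimension is at least $k-1$.*

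*Proof.* By minimality, $\Phi$ lies in every maximal subgroup and is therefore nilpotent. Minimality also shows that $F$ is perfect and that every proper normal subgroup lies in $\Phi$. We may thus replace $F$ by its image in the representation, which we take to be unitary.

Suppose the representation is induced from a proper subgroup. Then it is induced from a maximal subgroup. This subgroup contains $\Phi$ and has index at most $k^{4/3}$, so (A1) gives the second alternative.

Otherwise, Clifford's theorem shows that every abelian normal subgroup consists of scalars. Let $Z$ be the center of $\Phi$ and $Y$ its second center, so $Z$ is scalar. Each $y\in Y\setminus Z$ is conjugate to a nontrivial scalar multiple of itself and therefore has trace zero. Coset representatives of $Y/Z$ are consequently orthogonal in the trace inner product, which gives $|Y/Z|\le k^3$.

A group of this order has at most $3\log_2k$ generators, and hence at most $k^{9\log_2k}<k!/2$ automorphisms. The conjugation action of $F$ on $Y/Z$ factors through the simple group $A_k$, so it is trivial. For $y\in Y$, the map $f\mapsto fyf^{-1}y^{-1}$ is then a homomorphism from $F$ to the scalars. It is trivial because $F$ is perfect. Thus $Y=Z$, and nilpotency gives $\Phi=Z$.

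We therefore have an irreducible projective representation of $A_k$. Its degree exceeds one because $F$ is perfect. By (A2) it is standard up to scalars. These scalars form a character of $F$, so they equal one. ∎

For an operator on a space of dimension $D$, write $\|X\|_2^2=\operatorname{tr}(X^*X)/D$. Given $\Gamma$ and $\pi$ as in Lemma 1, define

$$\ell(g)=\min\{\|\gamma-I\|_2:\pi(\gamma)=g\}.$$

This function is conjugation invariant, satisfies $\ell(gh)\le\ell(g)+\ell(h)$, and is positive for $g\ne e$.

**Lemma 3.** *Let $V,\Gamma,\pi$ be as in Lemma 1, and put $D=\dim V$.*

*(i) Some $g\in A_m$ has $\ell(g)\ge1/2$.*

*(ii) If $D\le m^{4/3}$, there is an integer $d$ with $1\le d\le D/(m-1)$ and a unitary representation of $\Gamma$ on an orthogonal sum $\widehat V=V_1\oplus\dots\oplus V_m$ of $d$-dimensional spaces. Each $\gamma$ maps $V_i$ onto $V_{\pi(\gamma)(i)}$, and $V$ is a subrepresentation of codimension at most $d$.*

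*Proof.* Restrict $V$ to $N=\ker\pi$. There are three cases.

**Case 1: several isotypic components.** The group $A_m$ permutes the components transitively, so some $g$ fixes none of them. Every lift of $g$ has trace zero, which gives $\ell(g)=\sqrt2$. If $D\le m^{4/3}$, then (A1) gives (ii) with $\widehat V=V$.

**Case 2: one isotypic component, of multiplicity at least two.** Clifford theory gives $V=V'\otimes V''$ and $\gamma=\gamma'\otimes\tau(\pi(\gamma))$. Here $\gamma'$ is unitary, and $\tau$ is an irreducible unitary projective representation of $A_m$ with $\dim V''\ge2$.

The mean of $|\operatorname{tr}\tau(g)|^2$ is one, so some $g$ has $|\operatorname{tr}\tau(g)|\le1$. Its lifts have $|\operatorname{tr}\gamma|\le D/2$, and thus $\ell(g)\ge1$. If $D\le m^{4/3}$, then (A2) lets us take $\tau$ to be standard, absorbing scalars into $\gamma'$. Now $\widehat V=V'\otimes\mathbb C^m$ gives (ii).

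**Case 3: $N$ is irreducible.** Take lifts $I+X$ and $I+Y$ attaining $\ell(g)$ and $\ell(h)$. Draw $\nu$ from Haar measure on $N$ and put $X_\nu=\nu X\nu^{-1}$. Schur's lemma gives

$$\mathbb E\|X_\nu Y\|_2^2=\mathbb E\|YX_\nu\|_2^2=\|X\|_2^2\|Y\|_2^2.$$

The group commutator of $I+X_\nu$ and $I+Y$ lifts $[g,h]$, and its distance from $I$ is $\|X_\nu Y-YX_\nu\|_2$. Hence

$$\ell([g,h])\le2\ell(g)\ell(h).$$

Choose $g\ne e$ minimizing $\ell$, and let $h$ be a conjugate of $g$ that does not commute with it. Then $\ell(g)\le2\ell(g)^2$. So every nonidentity element has $\ell\ge1/2$, which proves (i).

It remains to show that this case cannot occur when $D\le m^{4/3}$. By (A3), $\Gamma$ contains a finite minimal cover $F$ of $A_m$, with kernel $\Phi$. Let $A_5$ act on $\{1,\dots,5\}$, and let $\Lambda$ be the last term of the derived series of its preimage in $F$. Then $\Lambda$ is perfect and maps onto $A_5$.

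Apply Lemma 2 to each nontrivial $F$-irreducible constituent of $V$. In a standard constituent, $\Lambda$ fixes a subspace of codimension four.

In a constituent with $m$ permuted summands, consider summand $i>5$ and its stabilizer $F_i$. Choose a minimal cover $F'\le F_i$ of the point stabilizer $A_{m-1}$. The summand has dimension at most $m^{1/3}<m-2$, so $F'$ acts trivially on it by Lemma 2. Since $F_i=F'\Phi$, the image of $F_i$ on this summand is nilpotent. The perfect subgroup $\Lambda\le F_i$ therefore acts trivially there.

Summing over constituents, every $\gamma\in\Lambda$ satisfies $\operatorname{rank}(\gamma-I)\le5D/(m-1)$. Thus $\ell(g)^2\le20/(m-1)$ for all $g\in A_5$. This contradicts $\ell(g)\ge1/2$ for $g\ne e$. ∎

## C PROOF OF PROPOSITION 1

Put $X=P_g^{-1}C$ and $\psi(r)=-\log|\det(I-rX)|$ for $0\le r<1$. We show that the event in the proposition makes $|\psi|$ large at one of two fixed radii, and then that this is unlikely.

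**Agreement forces a large value.** Suppose $\|Xu-u\|\le\eta\|u\|$ on a subspace $U$ of dimension $s$. For $G_r=(I-rX)^{-1}$, differentiation gives

$$r\psi'(r)=\operatorname{Re}\operatorname{tr}G_r-m.$$

We have $\|G_r\|\le1/(1-r)$. Also $\operatorname{Re}\langle G_rv,v\rangle\ge0$ for every $v$, as one sees by substituting $v=(I-rX)y$.

Let $2\eta\le1-r\le4\eta$ and let $u\in U$ be a unit vector. The identity $u=(1-r)G_ru+rG_r(u-Xu)$ gives $\|(1-r)G_ru-u\|\le1/2$. Therefore

$$\operatorname{Re}\langle G_ru,u\rangle\ge\frac1{2(1-r)}\ge\frac1{8\eta}.$$

Computing the trace in an orthonormal basis that extends one of $U$ yields $\operatorname{Re}\operatorname{tr}G_r\ge s/(8\eta)=2m$. So $\psi'\ge m$ on this interval, and

$$\psi(1-2\eta)-\psi(1-4\eta)\ge2\eta m=s/8.$$

Consequently $|\psi(r)|\ge s/16$ for some $r\in\{1-2\eta,1-4\eta\}$.

**Factoring the determinant.** Fix one of these two radii and reveal $g(1),g(2),\dots$ in order. Start with $Y_1=rC$. At step $i$, the matrix $Y_i$ has rows indexed by the unused values of $g$ and columns indexed by $i,\dots,m$.

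Let $\rho_i$ be its entry in row $g(i)$ and column $i$. Let $y$ be the rest of that column, $z^\top$ the rest of that row, and $Y'$ the matrix left after deleting both. Define

$$Y_{i+1}=Y'+\frac{yz^\top}{1-\rho_i}.$$

We claim that $\|Y_i\|\le r$ for every $i$, which also makes the division legitimate. Given $v$, put $\xi=z^\top v/(1-\rho_i)$. With row $g(i)$ listed first, $Y_i$ sends $(\xi,v)$ to $(\xi,Y_{i+1}v)$. Thus

$$|\xi|^2+\|Y_{i+1}v\|^2\le r^2\bigl(|\xi|^2+\|v\|^2\bigr),$$

and the claim follows by induction. Since $X_{ij}=C_{g(i),j}$, this recursion is Gaussian elimination on $I-rX$. Hence

$$\det(I-rX)=\prod_{i=1}^m(1-\rho_i).$$

**Few factors are far from one.** The matrix $Y_i$ is determined by $g(1),\dots,g(i-1)$. Given those values, $\rho_i$ is a uniformly random entry of a column with $m-i+1$ entries and norm at most one.

Call step $i$ *large* if $|\rho_i|>m^{-1/4}$. At most $\sqrt m$ entries of the column are large, so the conditional probability of a large step is at most $\sqrt m/(m-i+1)$. Any prescribed $q$ steps are therefore all large with probability at most $m^{q/2}/q!$.

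A step that is not large has $\bigl|\log|1-\rho_i|\bigr|\le2m^{-1/4}$. Every step has $2\eta\le|1-\rho_i|\le2$, and so

$$\bigl|\log|1-\rho_i|\bigr|\le\log(1/\eta)\le\log(16\log m)\le2\lambda.$$

For large $m$ we have $2m^{3/4}\le s/32$. The event $|\psi(r)|\ge s/16$ thus requires at least $q=\lceil s/(64\lambda)\rceil$ large steps. Moreover $q\ge3m^{3/4}$, so its probability is at most

$$2^m\frac{m^{q/2}}{q!}\le2^m\Bigl(\frac{3\sqrt m}{q}\Bigr)^q\le2^mm^{-q/4}\le2^m\exp\Bigl(-\frac{s\log m}{256\lambda}\Bigr).$$

A union bound over the two radii proves Proposition 1. ∎

**Application to a layer.** For a layer of type $(b,c,K)$ that robustly tracks $A_m$, take $V$ and $M_x$ from Lemma 1 and set

$$U_x=V\cap\ker E(x).$$

This subspace has codimension at most $K$ in $V$, and $M_xu=O(x)u$ for $u\in U_x$.

**Lemma 4.** *Suppose $D\le m^{4/3}$ and take $d$ from Lemma 3. Suppose $s=m-K-d\ge m/\log m$, and put $\eta=s/(16m)$. Let $\mathcal N$ be a finite set of contractions on $V$ such that, for each $x\in A_m$, some $C\in\mathcal N$ satisfies*
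$$\|M_xu-Cu\|\le(\eta/2)\|u\|\quad\text{for all }u\in U_x.$$
*Then*

$$\frac{s\log m}{256\lambda}\le\log|\mathcal N|+5md\lambda. \tag{4}$$

*Proof.* Extend $M_x$ to $\widehat V$ by Lemma 3, and extend each $C$ by zero on $V^\perp$. Fix an isometry $J:\mathbb C^m\to\widehat V$ with $Je_i\in V_i$. Then $M_xJ=\Xi_xP_x$, where $\Xi_x$ is another isometry with $\Xi_xe_i\in V_i$.

The subspace $J^{-1}(U_x)$ has dimension at least $m-d-K=s$. On it, $P_x=\Xi_x^*M_xJ$.

Choose an $(\eta/2)$-net of the unit sphere of each $V_i$. Replacing each column of $\Xi_x$ by a nearby net point gives an isometry $\Xi$ with $\|\Xi-\Xi_x\|\le\eta/2$, because the $V_i$ are orthogonal. By (A8), there are at most $(1+4/\eta)^{2md}\le\exp(4md\lambda)$ choices of $\Xi$.

Every even permutation thus agrees, to within $\eta$ on an $s$-dimensional subspace, with one of the contractions $\Xi^*CJ$. Even permutations have probability $1/2$, so Proposition 1 gives

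$$\frac12\le|\mathcal N|\exp(4md\lambda)\,2^{m+1}\exp\Bigl(-\frac{s\log m}{256\lambda}\Bigr).$$

Taking logarithms proves (4). ∎

## D PROOF OF THEOREM 1

**(1) Lower bound.** Fix $b$, let $m$ be large in terms of $b$, and suppose $K<m-m/(\log m)^{1/4}$. Write $O(x)=Q_1R(x)Q_0$.

*Bounding the dimension.* For $u\in U_x$, the contraction $R(x)$ preserves the norm of $Q_0u$. It therefore agrees on $Q_0u$ with its block-diagonal orthogonal polar factor $\widehat R(x)$.

Say that a unitary operator on $V$ and one on $\mathbb C^n$ have *defect* at most $j$ if they agree on a subspace of codimension at most $j$ in $V$. Inverting both operators preserves the defect, and defects add under products. Hence the operators

$$M_x'=M_e^{-1}M_x\qquad\text{and}\qquad O'_x=Q_0^\top\widehat R(e)^\top\widehat R(x)Q_0$$

have defect at most $2K$. Also $\pi(M'_x)=x$.

Take the word $w$ from (A4) with $\varepsilon=1/8$, and let $|w|$ be its length. Applying (A4) in each block gives $\|w(O'_x,O'_y)-I\|\le1/8$. The operators $w(M'_x,M'_y)$ and $w(O'_x,O'_y)$ have defect at most $2|w|K$. Therefore

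$$\ell(w(x,y))^2\le\frac1{64}+\frac{8|w|K}{D}\qquad(x,y\in A_m).$$

By (A5) and subadditivity, $\ell(g)^2$ is at most four times this bound for every $g$. Lemma 3(i) now gives $1/4\le1/16+32|w|K/D$. So

$$D\le171|w|K=O_b(m).$$

Lemma 3(ii) applies, with $d=O_b(1)$. Put $s=m-K-d$ and $\eta=s/(16m)$. Then

$$s\ge\frac{m}{2(\log m)^{1/4}},\qquad \frac1\eta\le32(\log m)^{1/4}.$$

*Discarding blocks.* Let $\Pi_j$ extract the coordinates of block $j$, and let $R_j(x)$ denote that block of $R(x)$. Define maps on $V$ by

$$X_j=\Pi_jQ_0|_V,\qquad Y_j=\Pi_jQ_1^\top|_V.$$

These satisfy $\sum_jX_j^*X_j=\sum_jY_j^*Y_j=I$. For $u\in U_x$, the equation $M_xu=O(x)u$ gives, in every block,

$$Y_jM_xu=R_j(x)X_ju. \tag{5}$$

Apply (A6) with $\varepsilon=\eta/4$ to the matrices $X_j^*X_j\oplus Y_j^*Y_j$. We obtain weights $\mu_j$, independent of $x$ and with $O(D/\eta^2)$ nonzero, such that both $\sum_j\mu_jX_j^*X_j$ and $\sum_j\mu_jY_j^*Y_j$ lie between $(1-\eta/4)I$ and $I$. For any block matrices $R_j$, put

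$$C(R)=\sum_j\mu_jY_j^*R_jX_j.$$

Cauchy–Schwarz gives $\|C(R)\|\le\max_{j:\mu_j>0}\|R_j\|$. By (5), for $u\in U_x$,

$$C(R(x))u=\Bigl(\sum_j\mu_jY_j^*Y_j\Bigr)M_xu.$$

This vector lies within $(\eta/4)\|u\|$ of $M_xu$.

Now replace each retained block $R_j(x)$ by a point of an $(\eta/4)$-net of the contractions of its size. Since $C(R)$ is linear in $R$, this changes it by at most $\eta/4$. The resulting contractions form a set $\mathcal N$ that satisfies the hypothesis of Lemma 4. By (A8),

$$\log|\mathcal N|=O\bigl(b^2D\eta^{-2}\log(1/\eta)\bigr)=O_b\bigl(m\lambda\sqrt{\log m}\bigr).$$

Inequality (4) becomes

$$\frac{m(\log m)^{3/4}}{512\lambda}\le O_b\bigl(m\lambda\sqrt{\log m}\bigr),$$

which is false for large $m$. This proves part 1.

**(2) Construction.** We use two observations, here and in Appendix E.

First, commuting $k\times k$ permutation matrices are simultaneously unitarily diagonalizable. On $\mathbb C^k=\mathbb R^{2k}$ they therefore form a planar stage in one fixed orthonormal basis.

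Second, suppose $J:\mathbb R^m\to\mathbb R^n$ is an isometry with $T(g)J=JP_g$ for all $g$. Take $Z_0=J$ and zero writes. Then $Z_t=JP_{x_t\cdots x_1}$, so the head has exactly $m!$ reachable memories and robustly tracks $S_m$. The query $q=J(1,\dots,m)^\top$ reads off the product as $Z_t^\top q$.

Let $h=\lfloor\log_2(m+1)\rfloor$. Partition $\{1,\dots,m\}$ into sets $\Omega_1,\dots,\Omega_h$ with $|\Omega_j|=2^{j-1}$ for $j<h$. Each set, including the last, is larger than the union of its predecessors. Let $\mathcal A$ be the abelian group that cyclically shifts each $\Omega_j$ independently.

We claim that for every permutation $g$, some $a\in\mathcal A$ makes $ag$ have at least $h$ cycles. We use induction on the number of sets, the case of one set being immediate.

Since $\Omega_h$ contains more than half of the points, some $i\in\Omega_h$ has $g(i)\in\Omega_h$. Choose a shift $a_h$ of $\Omega_h$ with $a_hg(i)=i$. Let $g'$ be the first-return permutation of $a_hg$ on $\Omega'=\Omega_1\cup\dots\cup\Omega_{h-1}$. By induction, there are shifts $a'$ of the smaller sets for which $a'g'$ has at least $h-1$ cycles.

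The first-return permutation of $a'a_hg$ on $\Omega'$ is $a'g'$. So $a'a_hg$ has at least $h-1$ cycles meeting $\Omega'$, and it also fixes $i$. This proves the claim.

A permutation with at least $h$ cycles is a product of at most $m-h$ transpositions. Thus $P_g$ equals $P_a^{-1}$ times at most $m-h$ transposition matrices. Work in $\mathbb C^m=\mathbb R^{2m}$, and let $J$ embed the real part. The matrices $P_a^{-1}$ form a planar stage. Each transposition $(i\,j)$ is a delta step with $\beta=2$ and key $J(e_i-e_j)/\sqrt2$. Set $\alpha=1$ and pad with steps having $\beta=0$. In the basis of the stage, the transition has form (2) and satisfies $T(g)J=JP_g$. This proves part 2. ∎

## E PROOF OF THEOREM 2

**(1) Lower bound.** Put $p=bcn$ and $\sigma=m-K$, and suppose

$$\sigma>10^4p\lambda^2/\log m.$$

Since $\sigma\le m$, we have $p<m\log m/(10^4\lambda^2)$. Hence $D\le n\le m^{4/3}$, and Lemma 3(ii) applies. It gives $m-1\le D\le n\le p$. For large $m$ it follows that

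$$c\le\log m,\qquad d\le\log m,\qquad md\le2p,\qquad \sigma\ge4m/\log m.$$

Thus $s=\sigma-d\ge\sigma/2\ge m/\log m$. Put $\eta=s/(16m)$.

The possible values of each stage lie in the unit ball of a real space of dimension at most $bn$. Replace each stage by a point of an $\eta/(2c)$-net of its block-diagonal contractions. By telescoping, $O(x)$ changes by at most $\eta/2$.

Restrict the resulting products to $V$ and project orthogonally back onto $V$. This gives a set $\mathcal N$ satisfying the hypothesis of Lemma 4, with

$$\log|\mathcal N|\le p\log(1+4c/\eta)\le p\log\bigl(1+64(\log m)^2\bigr)\le3p\lambda.$$

Inequality (4) gives $\sigma\log m/(512\lambda)\le13p\lambda$. So $\sigma\le6656\,p\lambda^2/\log m$, a contradiction. This proves part 1.

**(2) Constructions.** For two stages, index a basis of $\mathbb C^{m^2}$ by pairs $(i,j)\in\mathbb Z_m^2$. On token $g$, apply the permutations

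$$(i,j)\mapsto(i,j+g(i)),\qquad (i,j)\mapsto(j,i),\qquad (i,j)\mapsto(i,j-g^{-1}(i))$$

in this order. As $g$ varies, the first maps commute with one another, and so do the third. Each family is therefore a planar stage in a fixed basis. The middle map and the changes of basis are fixed couplings. Together the maps send

$$(i,0)\mapsto(i,g(i))\mapsto(g(i),i)\mapsto(g(i),0).$$

The isometry $Je_i=e_{(i,0)}$ thus satisfies $T(g)J=JP_g$, at real width $2m^2$.

For the second construction, let $h=\lceil\log_2m\rceil$ and extend each $g$ to $2^h$ points by fixing the added points. Factor it by (A7). The swaps belonging to one matching commute, so each of the $2h-1$ matchings gives a planar stage on $\mathbb C^{2^h}$. The changes of basis between stages are fixed couplings, and the real width is $2^{h+1}<4m$. The embedding $J$ of the first $m$ real coordinates satisfies $T(g)J=JP_g$. Neither construction uses a delta step, which proves part 2. ∎
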